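# Drift estimation for ergodic diffusions without tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuously observed ergodic diffusions on $\mathbb R^d$ with unit diffusion matrix and bounded, $\alpha$-Hölder drift. The best posterior contraction rate in the random Hellinger distance that holds for all reversible diffusions of this kind is shown to be $T^{-\alpha/(4\alpha+2)}$ on the line and $(\log T)^{-\alpha/(2\alpha+2)}$ in the plane. In higher dimensions, and in the plane without reversibility, convergence can be arbitrarily slow. The lower bounds apply to all estimators. On the line, a Riemann-Liouville prior of regularity $\alpha$ attains the rate on a window of order $\sqrt T$, while windows of smaller order guarantee no rate.

## 1 Introduction

This paper concerns the limits of nonparametric inference on the drift $\theta_0:\mathbb R^d\to\mathbb R^d$ of an ergodic diffusion

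$$dX_t=\theta_0(X_t)\,dt+dW_t, \tag{1.1}$$

where $W$ is a standard Brownian motion. The data are $X^T=(X_t:t\in[0,T])$, and errors are measured in the random Hellinger distance

$$h_T^2(\theta,\theta_0)=\frac1T\int_0^T|\theta(X_t)-\theta_0(X_t)|^2\,dt .$$

For $d=1$, Panzar and Van Zanten (2009) placed a Riemann-Liouville prior on a window $[-M,M]$ with $M=\log^pT$, $p>1$. For $\alpha$-smooth drifts they obtained the contraction rate $(T/\log^pT)^{-\alpha/(2\alpha+1)}$. The window can be this short because they assume

$$\limsup_{|y|\to\infty}\theta_0(y)\,\mathrm{sign}(y)<0, \tag{1.2}$$

which gives the invariant measure exponentially decaying tails. We ask how much of their theorem can be kept if (1.2) is replaced by ergodicity alone, and in which dimensions.

Later work controls the behaviour at infinity in one of three ways. The Bayesian results of Pokern et al. (2013), Van Waaij and Van Zanten (2016), Nickl and Ray (2020) and Giordano and Ray (2022) are for periodic drifts. Results on unbounded state spaces, such as Dalalyan (2005), Strauch (2015) and Comte and Genon-Catalot (2021), impose tail or mixing conditions. Loukianova and Loukianov (2008) treat general recurrent scalar diffusions, but estimate the drift at a fixed point. We know of no global rate under ergodicity alone.

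The analogy with regression suggests that there is none. With independent covariates the classical rate requires a moment condition on the design, cf. Kohler et al. (2009). Without any condition the covariates may all lie far apart, and smoothness is then of no help.

For reversible diffusions the answer depends on the dimension. Put

$$G_T=\begin{cases}\sqrt T,&d=1,\\ \log T,&d=2,\\ 1,&d\ge3,\end{cases}\qquad\qquad \varepsilon_T=G_T^{-\alpha/(2\alpha+d)}. \tag{1.3}$$

For ergodic, reversible diffusions with bounded $\alpha$-Hölder drift, we show that one Gaussian prior has error $o(\varepsilon_T)$ at every drift. For every procedure and every prescribed rate of smaller order than $\varepsilon_T$, we construct a single drift at which the procedure fails to achieve that rate. The quantity $G_T$ is the order of the expected time that Brownian motion spends in the unit ball up to time $T$. Thus a rate exists exactly when Brownian motion is recurrent.

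Reversibility is automatic on the line. In the plane we show that without it convergence can be arbitrarily slow. We also find that $\sqrt T$ is the critical order of the window for the prior of Panzar and Van Zanten.

The exponent $\alpha/(4\alpha+2)$ occurs in Delattre and Hoffmann (2002), for a null recurrent diffusion with compactly supported drift. There the process returns rarely to a fixed interval. Here it is positive recurrent, and the error comes from a region that moves outwards with $T$. Our upper bounds use priors that depend on $\alpha$, and they concern $h_T$ rather than the $L^2$-norm of the invariant measure.

Section 2 gives the assumptions, the priors and the theorems. Section 3 contains general results on the range of a diffusion, on occupation times and on Gaussian posteriors. The theorems are proved in Section 4.

## 2 Main results

### 2.1 Model assumptions

Fix $\alpha,K>0$ and let $T\ge3$. We write $B(z,r)$ for an open ball, $B_r=B(0,r)$, $\mu(f)=\int f\,d\mu$ and $\|f\|_T^2=\int_0^T|f(X_t)|^2dt$. With $\underline\alpha=\lceil\alpha\rceil-1$, let

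$$\|f\|_{C^\alpha}=\max_{|k|\le\underline\alpha}\|\partial^kf\|_\infty+\max_{|k|=\underline\alpha}\sup_{y\ne z}\frac{|\partial^kf(y)-\partial^kf(z)|}{|y-z|^{\alpha-\underline\alpha}} .$$

Let $\mathcal E_K$ be the set of drifts $\theta$ with $\|\theta\|_{C^\alpha}\le K$ for which the diffusion has an invariant probability measure $\mu_\theta$. By ellipticity, $\mu_\theta$ is unique and the diffusion is ergodic. The reversible members form the class

$$\Theta_K=\Big\{\nabla V:\ \|\nabla V\|_{C^\alpha}\le K,\ Z_V:=\int e^{2V(y)}dy<\infty\Big\},$$

and for these $\mu_\theta$ has density $e^{2V}/Z_V$. We normalize $V(0)=0$. For $d=1$ we have $\mathcal E_K=\Theta_K$.

The law of the diffusion started at $x$ is $P_{\theta,x}$, and the stationary law is $P_\theta$. They can be compared as follows. If $|\theta|\le K$, the transition density at time 1 is at most $Ce^{-|y-x|^2/C}$ with $C=C(d,K)$, see Aronson (1968). If $\mu_\theta$ has density $e^{2V}/Z_V$ with $|\nabla V|\le K$, this density is at least $e^{-2K|y|}/Z_V$. Hence there is a constant $H_x=H(x,d,K)$ such that, for nonnegative path functionals $\Phi$,

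$$E_{\theta,x}\Phi(X_{1+\cdot})\le H_xZ_V\,E_\theta\Phi(X). \tag{2.1}$$

### 2.2 Construction of the priors

Posteriors are formed with the likelihood $\exp(\int_0^T\theta(X_t)\cdot dX_t-\frac12\|\theta\|_T^2)$. We use two Gaussian priors.

Under the *Matérn prior* $\Pi$, the $d$ components of $\theta$ are independent, centered, stationary Gaussian fields with spectral density $(1+|\cdot|^2)^{-\alpha-d/2}$. Its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{\alpha+d/2}(\mathbb R^d;\mathbb R^d)$. By Lemma 3 of Van der Vaart and Van Zanten (2011),

$$-\log\Pi\Big(\sup_{[0,1]^d}|\theta|<\epsilon\Big)\le C\epsilon^{-d/\alpha},\qquad 0<\epsilon\le1. \tag{2.2}$$

For $d=1$, the *Riemann-Liouville prior* $\Pi^M$ is the law of the process that vanishes off $[-M,M]$ and on this interval equals

$$(2M)^\alpha\sum_{k=0}^{\underline\alpha+1}Y_k\Big(\frac{y+M}{2M}\Big)^k+\int_0^{y+M}(y+M-s)^{\alpha-1/2}\,d\widetilde W_s .$$

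Here the $Y_k$ are standard normal variables and $\widetilde W$ is a Brownian motion, all independent. Let $\mathbb H^M$ be its RKHS. Lemma 4.1 of Panzar and Van Zanten (2009) gives, for $M\ge1$, $0<\epsilon\le1$ and $\|\theta_0\|_{C^\alpha}\le K$,

$$\inf\Big\{\|f\|_{\mathbb H^M}^2:\sup_{[-M,M]}|f-\theta_0|<\epsilon\Big\}-\log\Pi^M(\|\theta\|_\infty<\epsilon)\le C(\alpha,K)M\epsilon^{-1/\alpha}. \tag{2.3}$$

### 2.3 Contraction rates

Fix a starting point $x$ and a sequence $T_n\to\infty$, and write $h_n=h_{T_n}$. The posterior of $\Pi_n$ *contracts around $\theta_0$ at the rate $r_n$* if, for some $L$,

$$\Pi_n\big(\theta:h_n(\theta,\theta_0)>Lr_n\,\big|\,X^{T_n}\big)\to0$$

in $P_{\theta_0,x}$-probability. We call $r_n$ a *universal rate* for a class of drifts if one sequence of priors achieves this at every member of the class. The constant $L$ may depend on $\theta_0$.

Our main result is a lower bound. Estimators may be randomized, so the bound applies in particular to a draw from any posterior.

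**Theorem 2.1.** *Let $d\ge1$ and let $\varepsilon_T$ be given by (1.3).*

*(i) For every $\eta>0$ there is a $c>0$ such that for all large $T$,*

$$\inf_{\hat\theta}\sup_{\theta_0\in\Theta_K}P_{\theta_0}\big(h_T(\hat\theta,\theta_0)>c\,\varepsilon_T\big)\ge1-\eta .$$

*(ii) For every sequence $\delta_n\to0$ and all estimators $\hat\theta_n$ based on $X^{T_n}$, there is an infinitely differentiable $\theta_0\in\Theta_K$ such that*

$$\limsup_{n\to\infty}P_{\theta_0,x}\big(h_n(\hat\theta_n,\theta_0)>\delta_n\varepsilon_{T_n}\big)=1 .$$

Both parts are matched by a prior that depends on neither $T$ nor $K$.

**Theorem 2.2.** *Let $\Pi$ be the Matérn prior of regularity $\alpha$.*

*(i) For the stationary process, with $C=C(d,\alpha,K)$,*

$$\sup_{\theta_0\in\Theta_K}E_{\theta_0}\int h_T^2(\theta,\theta_0)\,\Pi(d\theta\,|\,X^T)\le C\varepsilon_T^2 .$$

*(ii) For every $\theta_0\in\Theta_K$ and $x\in\mathbb R^d$, as $T\to\infty$,*

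$$E_{\theta_0,x}\int h_T^2(\theta,\theta_0)\,\Pi(d\theta\,|\,X^T)=o(\varepsilon_T^2).$$

So $\varepsilon_T$ is the minimax rate over $\Theta_K$ for the stationary process. Moreover,

$$r_n\text{ is a universal rate for }\Theta_K\iff\liminf_{n\to\infty}r_n/\varepsilon_{T_n}>0 .$$

Sufficiency follows from Theorem 2.2(ii). For necessity, pass to a subsequence on which the ratio tends to zero and apply Theorem 2.1(ii) with $\delta_n=(r_n/\varepsilon_{T_n})^{1/2}$. For $d\ge3$ the Matérn posterior is thus consistent throughout $\Theta_K$, but no sequence tending to zero is a universal rate.

The next theorem describes the role of the window on the line.

**Theorem 2.3.** *Let $d=1$.*

*(i) If $M_n\asymp\sqrt{T_n}$, the posterior of $\Pi^{M_n}$ contracts around every $\theta_0\in\mathcal E_K$ at the rate $T_n^{-\alpha/(4\alpha+2)}$.*

*(ii) If $\liminf M_n/\sqrt{T_n}=0$, then for every $\delta_n\to0$ there is a $\theta_0\in\mathcal E_K$ such that*

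$$\limsup_{n\to\infty}P_{\theta_0,x}\big(h_n(\theta,\theta_0)>\delta_n\text{ for all }\theta\text{ vanishing off }[-M_n,M_n]\big)=1 .$$

In particular, the choice $M_n=\log^pT_n$ guarantees no rate once (1.2) is dropped. Finally, the logarithmic rate in the plane depends on reversibility.

**Theorem 2.4.** *Let $d=2$. Both parts of Theorem 2.1 hold with $\Theta_K$ replaced by $\mathcal E_K$ and $\varepsilon_T$ replaced by $1$.*

Hence the full ergodic class $\mathcal E_K$ has a universal rate tending to zero if and only if $d=1$.

## 3 Some general results for ergodic diffusion models

From now on, $\zeta$ is a fixed smooth, nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. We put $\chi(t)=1-\zeta(2t-1)$.

### 3.1 The range of a reversible diffusion

Let $N_T$ be the number of cubes $j+[0,1)^d$, $j\in\mathbb Z^d$, that are visited up to time $T$. The range of simple random walk is of order $T/G_T$, cf. Dvoretzky and Erdős (1951). The following lemma shows that a stationary reversible diffusion does no better, whatever its invariant measure. The proof combines the decomposition of Lyons and Zheng (1988) with the cut-off functions from the classical proof of recurrence.

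**Lemma 3.1.** *For $\theta\in\Theta_K$ we have $E_\theta N_T\le C(d)\,T/G_T$. Moreover, $E_{\theta,x}N_T=o(T/G_T)$ for every $x$.*

*Proof.* Write $\mu=\mu_\theta$ and let $f\in C_c^\infty$. Apply Itô's formula to $X$ and to $X_{T-\cdot}$, which have the same law under $P_\theta$, and subtract. This gives

$$2\big(f(X_t)-f(X_0)\big)=\mathcal M_t-(\widehat{\mathcal M}_T-\widehat{\mathcal M}_{T-t}),$$

where $\mathcal M$ and $\widehat{\mathcal M}$ are martingales in the forward and backward filtrations. Both have variance $T\mu(|\nabla f|^2)$ at time $T$. By Doob's inequality,

$$E_\theta\sup_{t\le T}f^2(X_t)\le2\mu(f^2)+18T\mu(|\nabla f|^2). \tag{3.1}$$

Suppose that $f=1$ on $[0,1]^d$ and $f=0$ off $B_\rho$, and put

$$\Sigma=\sup_y\sum_{j\in\mathbb Z^d}\big(f^2+T|\nabla f|^2\big)(y-j).$$

Sum (3.1) over the translates $f(\cdot-j)$, either for all $j$ or for $|j|>A+\rho$. For every $A\ge1$ we obtain

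$$E_\theta N_T\le18\Sigma,\qquad E_\theta N_T\le C(A+\rho)^d+18\,\mu(B_A^c)\,\Sigma. \tag{3.2}$$

It suffices to consider large $T$. We choose $f$ as follows.

- For $d=1$, take $f(y)=\chi(|y|/\rho)$ with $\rho=\eta\sqrt T$ and $\eta\in(0,1]$. Then $\Sigma\le C\sqrt T/\eta$.
- For $d=2$, take $f(y)=\chi(\log|y|/\log\rho)$ with $\rho=T^{1/4}$. Its gradient vanishes off $\{\sqrt\rho\le|y|\le\rho\}$ and is bounded by $C/(|y|\log\rho)$. So $\Sigma\le C(\rho^2+T/\log\rho)\le CT/\log T$.
- For $d\ge3$, any fixed $f$ gives $\Sigma\le CT$.

The first bound in (3.2), with $\eta=1$, proves the first claim. In the second bound take $A=T^{1/(2d)}$ if $d\ge2$. If $d=1$, take $A=\rho$ and let $\eta\downarrow0$ after $T\to\infty$. In both cases $E_\theta N_T=o(T/G_T)$. Finally, (2.1) gives $E_{\theta,x}N_T\le E_{\theta,x}N_1+H_xZ_VE_\theta N_T$, and $E_{\theta,x}N_1<\infty$ because the drift is bounded. $\square$

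### 3.2 Occupation times

For the lower bounds we must show that the diffusion does visit many remote balls. We use a standard variance bound in the style of Kipnis and Varadhan (1986), which does not require reversibility. Let $\mathscr L=\frac12\Delta+\theta\cdot\nabla$.

**Lemma 3.2.** *Let $\theta\in\mathcal E_K$ and $\mu=\mu_\theta$. Let $F$ be bounded and measurable, and let $v\in C_c^\infty$. Suppose that*

$$\big|\mu\big((F-\mathscr Lv)\phi\big)\big|^2\le\mathcal R\,\mu(|\nabla\phi|^2)$$

*for all bounded $\phi\in C^1$ with bounded gradient. Then for all $S>0$, with an absolute constant $C$,*

$$E_\theta\Big(\frac1S\int_0^SF(X_t)\,dt\Big)^2\le\frac CS\Big(\mathcal R+\mu(|\nabla v|^2)+\frac{\mu(v^2)}S\Big).$$

*Proof.* Let $\phi=(S^{-1}-\mathscr L)^{-1}(F-\mathscr Lv)$. This function is bounded. By interior elliptic estimates it belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$ and has a bounded, continuous gradient, so Itô's formula applies to it. Stationarity gives $\mu(2\phi\mathscr L\phi+|\nabla\phi|^2)=0$. Therefore

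$$S^{-1}\mu(\phi^2)+\tfrac12\mu(|\nabla\phi|^2)=\mu\big((F-\mathscr Lv)\phi\big)\le\big(\mathcal R\,\mu(|\nabla\phi|^2)\big)^{1/2}.$$

It follows that $\mu(|\nabla\phi|^2)\le4\mathcal R$ and $\mu(\phi^2)\le2S\mathcal R$.

Now write $F=S^{-1}\phi+\mathscr Lf$ with $f=v-\phi$. The integral over $[0,S]$ of the first term has $L^2(P_\theta)$-norm at most $\mu(\phi^2)^{1/2}$. By Itô's formula, that of the second has norm at most $2\mu(f^2)^{1/2}+(S\mu(|\nabla f|^2))^{1/2}$. $\square$

The hypothesis will be checked with the next lemma. We write $\phi_B$ for the Lebesgue average of $\phi$ over $B$.

**Lemma 3.3.** *Let $B$ be a ball of radius $R$ that contains $B(z,r)$. Let $q$ be a probability density with $q\le br^{-d}1_{B(z,r)}$. For $\phi\in C^1$, with constants depending only on $d$,*

$$\Big|\int\phi q-\phi_B\Big|\le Cb\int_B\frac{|\nabla\phi(y)|\,dy}{(r+|y-z|)^{d-1}}\le C'b\Big(\int_0^{2R}\frac{dt}{(r+t)^{d-1}}\Big)^{1/2}\|\nabla\phi\|_{L^2(B)} .$$

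*Proof.* For $y'\in B$ we have $|\phi(y')-\phi_B|\le C\int_B|y'-y|^{1-d}|\nabla\phi(y)|\,dy$, see Gilbarg and Trudinger (2001), Lemma 7.16. Integrate this against $q$. Treating $|y-z|\le2r$ and $|y-z|>2r$ separately gives

$$\int|y'-y|^{1-d}q(y')\,dy'\le Cb\,(r+|y-z|)^{1-d},$$

which proves the first inequality. The second follows from the Cauchy-Schwarz inequality and polar coordinates. $\square$

### 3.3 Gaussian posteriors

Let $\Pi$ be a centered Gaussian process prior with bounded variance function and RKHS $\mathbb H$. Write $\theta=\sum_kz_ke_k$, where $(e_k)$ is an orthonormal basis of $\mathbb H$ and the $z_k$ are independent and standard normal. The matrix $\Lambda=(\langle e_k,e_l\rangle_T)$ is a nonnegative trace class operator on $\ell^2$. Put

$$D_T=\log\det(I+\Lambda),\qquad U_T=\inf_{f\in\mathbb H}\big(\|f-\theta_0\|_T^2+\|f\|_{\mathbb H}^2\big).$$

The next lemma combines conjugacy, as in Pokern et al. (2013), with the method of mixtures for self-normalized martingales, as in Abbasi-Yadkori et al. (2011). It allows us to approximate $\theta_0$ only where the path has been.

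**Lemma 3.4.** *Let $\theta_0$ be bounded, let the initial law be arbitrary, and let $\theta^*$ be the posterior mean.*

*(a) There is a variable $Q_T\ge0$ with $Ee^{(Q_T-D_T)/2}\le1$ such that $\|\theta^*-\theta_0\|_T^2\le2U_T+2Q_T$.*

*(b) Under the posterior, $\|\theta-\theta^*\|_T^2$ has mean at most $D_T$ and variance at most $2D_T$.*

*(c) If the path is covered by disjoint Borel sets $I_1,\dots,I_N$, then for every $\epsilon>0$,*

$$D_T\le T\epsilon^2-2\sum_{i=1}^N\log\Pi\Big(\sup_{I_i}|\theta|<\epsilon\Big).$$

*Proof.* Put $s_k=\langle e_k,\theta_0\rangle_T$ and $w_k=\int_0^Te_k(X_t)\cdot dW_t$. Both sequences belong to $\ell^2$ almost surely. The log-likelihood is $z\cdot(s+w)-\frac12z\cdot\Lambda z$. Diagonalizing $\Lambda$ shows that the posterior of $z$ is Gaussian, with mean $(I+\Lambda)^{-1}(s+w)$ and covariance $(I+\Lambda)^{-1}$.

If $\nu_k$ are the eigenvalues of $\Lambda$, then $\|\theta-\theta^*\|_T^2$ is a sum of independent $\chi^2_1$-variables with weights $\nu_k/(1+\nu_k)\le\min(1,\log(1+\nu_k))$. This proves (b).

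The function with coefficients $(I+\Lambda)^{-1}s$ attains the infimum $U_T$. The function with coefficients $(I+\Lambda)^{-1}w$ has squared $\|\cdot\|_T$-norm at most $Q_T:=w\cdot(I+\Lambda)^{-1}w$. For a fixed $z$ with only its first $n$ coordinates nonzero, $\exp(z\cdot w-\frac12z\cdot\Lambda z)$ has expectation 1. Integrating over $z\sim N(0,I_n)$ gives $Ee^{(Q_T-D_T)/2}=1$ for the system truncated to $n$ coordinates. Letting $n\to\infty$ and using Fatou's lemma proves (a).

For (c), write $\Lambda=\sum_i\Lambda_i$, where $\Lambda_i$ comes from the time $t_i$ spent in $I_i$. The map $\Lambda\mapsto\log\det(I+\Lambda)$ is subadditive on nonnegative operators, and

$$\det(I+\Lambda_i)^{-1/2}=\int e^{-\|\theta1_{I_i}\|_T^2/2}\,\Pi(d\theta)\ge e^{-t_i\epsilon^2/2}\,\Pi\Big(\sup_{I_i}|\theta|<\epsilon\Big).$$

Take logarithms and sum over $i$. $\square$

## 4 Proofs of the main results

### 4.1 Auxiliary result on plateaus

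We attach to a given potential a remote plateau of small invariant mass and cover it with bumps. Its size is chosen so that by time $T$ the process has visited most bumps, but has spent too little time in them to determine their signs.

Fix a nonzero $\psi\in C_c^\infty(B_1)$ with $|\psi|\le1$, and a small $\kappa\in(0,1\wedge K]$. We call $\theta=\nabla V$ *admissible* if $V(y)=-u(|y|)+w(y)$, where:

- $u(0)=0$ and $u'(t)=\kappa\sum_{i=0}^{2k}(-1)^i\zeta(t-t_i)$ for some $k\ge0$, with $t_0=1$ and $t_{i+1}\ge t_i+1$;
- $w$ is a finite sum of bumps $\pm ar^{\alpha+1}\psi((y-z)/r)$ with $0<a\le\kappa$ and $r\le1$, whose balls $B(z,r)$ are disjoint from each other and from $B_1$.

Then $u$ is nondecreasing and eventually has slope $\kappa$. Also $|w|\le1$ and $V=0$ on $B_1$. The gradients of the radial part and of each bump have $C^\alpha$-norm at most $C\kappa$. Summing bumps in disjoint balls at most doubles this bound. We can therefore fix $\kappa$ so that every admissible drift belongs to $\Theta_K$.

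**Lemma 4.1.** *Let $\theta$ be admissible with potential $V$, and let $x\in\mathbb R^d$, $A_0\ge1$ and $\eta\in(0,1)$. There are constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$, $G=G_T$, $a\in(0,\kappa]$ and $G^{-1/(2\alpha+d)}\le r\le1$. Then there are admissible drifts $\bar\theta$ and*

$$\theta_\xi=\bar\theta+\sum_{j=1}^J\xi_jg_j,\qquad\xi\in\{-1,1\}^J,$$

*with potentials $\bar V$ and $V_\xi$, where the $g_j$ are supported in disjoint balls $B(z_j,r)$, such that:*

*(a) $\theta_\xi=\theta$ and $V_\xi=V$ on $B_{A_0}$, $Z_{V_\xi}\le Z_V+\eta$, and $|V_\xi-\bar V|\le1$;*

*(b) $J\ge cr^{-d}T/G$, and the balls are at distance at least $c(T/G)^{1/d}$ from the origin;*

*(c) $E_\xi\sum_j\|g_j\|_T^2\le C(1+a^2r^{2\alpha+d}GJ)$;*

*(d) with $P_\xi$-probability at least $1-\eta$, at least $7J/8$ indices $j$ satisfy $\|g_j\|_T^2\ge ca^2r^{2\alpha+d}G$.*

*Here $P_\xi$ may be either $P_{\theta_\xi}$ or $P_{\theta_\xi,x}$.*

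*Proof.* Put $H=1\vee H_x(Z_V+1)$, $\gamma=\eta/(24H)$ and $\gamma'=\frac12\gamma(1\wedge|B_1|)$. Enlarge $A_0$ so that $B_{A_0}$ contains all bumps of $V$, $A_0\ge t_{2k}+1$, and $\int_{B_{A_0}^c}e^{2V}\le\gamma'$. We will choose $m\in(0,1)$, then $\lambda>1$, and then $T_0$.

*Construction.* Set

$$p=\frac{\lambda G}T,\qquad R=(m/p)^{1/d},\qquad\bar u'(t)=u'(t)-\kappa\zeta(t-A)+\kappa\zeta(t-R),$$

with $\bar u(0)=0$. Choose $A$ so that the constant value of $e^{-2\bar u}$ on $[A+1,R]$ is $p$. As $T\to\infty$ we have $A=(2\kappa)^{-1}\log(1/p)+O(1)$, so $2A_0\le A\le R/48$ for large $T$. Let $\bar V(y)=-\bar u(|y|)+w(y)$.

Let $z_1,\dots,z_J$ be the points of $2r\mathbb Z^d$ with $R/2\le|z_j|\le R-1$. Then (b) holds. Define

$$V_\xi(y)=\bar V(y)+\sum_j\xi_jar^{\alpha+1}\psi\Big(\frac{y-z_j}r\Big),\qquad g_j(y)=ar^\alpha(\nabla\psi)\Big(\frac{y-z_j}r\Big).$$

We have $V_\xi=V$ on $B_A$ and $\int_{B_A^c}e^{2V_\xi}\le C_0pR^d=C_0m$, where $C_0=C_0(d,\kappa)$. Choose $m$ with $C_0m\le\gamma'$. Then (a) holds. Since $Z_{V_\xi}\ge|B_1|$, the invariant measure $\mu$ of $\theta_\xi$ satisfies

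$$\mu(B_{A_0}^c)\le\gamma. \tag{4.1}$$

*A variance bound.* In this step the constants do not depend on $\lambda,a,r,\xi,j$ or $T$. The density $\pi$ of $\mu$ satisfies $\pi\le C_1$ everywhere, $\pi\ge c_1p$ on $B_R$, and $\pi\le C_1p$ on the balls $B(z_j,r)$. In particular,

$$T\mu(|g_j|^2)\asymp\lambda a^2r^{2\alpha+d}G. \tag{4.2}$$

Fix $j$ and put

$$f_1=\frac{|g_j|^2}{\mu(|g_j|^2)},\qquad f_2=\frac{1_{B_{A_0}}}{\mu(B_{A_0})},\qquad F=f_1-f_2 .$$

Lemma 3.3 applies in $B_R$ to both $f_1\pi$ and $f_2\pi$, with $b$ bounded by a constant. Since $A_0\ge r$, the integral over $t$ in that lemma is in both cases at most $\int_0^{2R}(r+t)^{1-d}dt$. This is at most $2\sqrt T$ for $d=1$ and $C\log T$ for $d=2$. For $d\ge3$ we have $r=1$, and it is at most 1. Subtracting the two resulting estimates gives

$$|\mu(F\phi)|^2\le CG\,\|\nabla\phi\|_{L^2(B_R)}^2\le\frac{CG}p\,\mu(|\nabla\phi|^2).$$

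Lemma 3.2, with $v=0$ and $S=T-1$, now yields

$$E_{\theta_\xi}\Big(\frac1S\int_0^SF(X_t)\,dt\Big)^2\le\frac{C_2}\lambda. \tag{4.3}$$

*Conclusion.* Choose $\lambda$ with $16C_2/\lambda\le\gamma$. By (4.1) and (4.3), the following two statements hold with stationary probability at least $1-3\gamma$. The process spends at least half of $[0,S]$ in $B_{A_0}$, and the time average of $F$ is at least $-1/4$. Together they imply that the time average of $f_1$ is at least $1/4$. By (2.1),

$$P_\xi\Big(\|g_j\|_T^2<\tfrac14S\mu(|g_j|^2)\Big)\le3H\gamma=\frac\eta8 .$$

Markov's inequality for the number of such indices, together with (4.2), gives (d). Finally, $E_\xi\sum_j\|g_j\|_T^2\le C+HT\sum_j\mu(|g_j|^2)$ by (2.1), which gives (c). $\square$

### 4.2 Proof of Theorem 2.1

*One time horizon.* We use a Fano-type argument. Apply Lemma 4.1 with $r=G^{-1/(2\alpha+d)}$. Then $r^{2\alpha+d}G=1$ and $J\ge cT\varepsilon_T^2\to\infty$.

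Given an estimator $\hat\theta$, let $\hat\xi_j$ be a sign $s$ that minimizes $\|(\hat\theta-\bar\theta-sg_j)1_{B(z_j,r)}\|_T$. By the triangle inequality,

$$Th_T^2(\hat\theta,\theta_\xi)\ge\sum_j\|g_j\|_T^2\,1\{\hat\xi_j\ne\xi_j\}. \tag{4.4}$$

Let $\bar P$ be the law with drift $\bar\theta$ and the same type of start as $P_\xi$. By (a), the Kullback-Leibler divergence of the initial laws is at most 4. Girsanov's theorem and (c) then give, on $[0,T]$,

$$\mathrm{KL}(P_\xi\|\bar P)\le4+\tfrac12E_\xi\sum_j\|g_j\|_T^2\le C(1+a^2J).$$

Let $\xi$ be uniformly distributed, and let $\Omega$ be the event that $\hat\xi$ and $\xi$ differ in fewer than $J/4$ places. If the data were drawn from $\bar P$ independently of $\xi$, Hoeffding's inequality would give $\Omega$ probability at most $e^{-J/8}$. For any two laws $P$ and $Q$ we have $P(\Omega)\log(1/Q(\Omega))\le\mathrm{KL}(P\|Q)+\log2$. Hence

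$$2^{-J}\sum_\xi P_\xi(\Omega)\le C(a^2+1/J).$$

Fix $a$ so small that the right-hand side is at most $\eta$ for large $T$, and choose $\xi$ with $P_\xi(\Omega)\le\eta$. By (d), with probability at least $1-2\eta$ there are at least $J/8$ indices with $\hat\xi_j\ne\xi_j$ and $\|g_j\|_T^2\ge ca^2$. So (4.4) gives

$$P_\xi\big(h_T(\hat\theta,\theta_\xi)>c'\varepsilon_T\big)\ge1-2\eta \tag{4.5}$$

for all large $T$, where $c'>0$ depends on neither $T$ nor $\hat\theta$. For the stationary start this proves (i).

*A single drift.* We iterate the construction, as is usual for individual lower bounds, cf. Chapter 3 of Györfi et al. (2002). Start with any admissible $\theta^{(0)}$, with $\rho_0=1$ and $n_0=0$.

At stage $k\ge1$, apply the preceding argument to $\theta^{(k-1)}$, with $A_0=\rho_{k-1}$, $\eta=2^{-k}$ and starting point $x$. Choose $n_k>n_{k-1}$ so large that (4.5) applies at time $T_{n_k}$ and $\delta_{n_k}\le c'$. Let $\theta^{(k)}$ be the resulting drift for the estimator $\hat\theta_{n_k}$, and let $V^{(k)}$ be its potential. Then choose $\rho_k\ge\rho_{k-1}+1$ so that under $P_{\theta^{(k)},x}$ the process leaves $B_{\rho_k}$ by time $T_{n_k}$ with probability at most $2^{-k}$.

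Later stages make no changes in $B_{\rho_k}$. So $\theta^{(k)}$ and $V^{(k)}$ converge to smooth limits $\theta_0$ and $V^{(\infty)}$, and $\|\theta_0\|_{C^\alpha}\le K$. By (a) and Fatou's lemma, $Z_{V^{(\infty)}}\le Z_{V^{(0)}}+1$. Hence $\theta_0\in\Theta_K$.

Until the exit from $B_{\rho_k}$, the drifts $\theta_0$ and $\theta^{(k)}$ give the same law and the same loss. Therefore

$$P_{\theta_0,x}\big(h_{n_k}(\hat\theta_{n_k},\theta_0)>\delta_{n_k}\varepsilon_{T_{n_k}}\big)\ge1-3\cdot2^{-k},$$

which proves (ii). $\square$

### 4.3 Proof of Theorem 2.2

Let $\epsilon\in(0,1]$. Apply Lemma 3.4(c) to the visited cubes. By (2.2) and the stationarity of the prior,

$$D_T\le T\epsilon^2+CN_T\epsilon^{-d/\alpha}.$$

To bound $U_T$ we use the Littlewood-Paley decomposition $\theta_0=\sum_{l\ge0}u_l$. It satisfies $\|\partial^ku_l\|_\infty\le C_kK2^{l(|k|-\alpha)}$ for every multi-index $k$. Let $\omega$ be a mollification of the indicator of the 1-neighbourhood of the visited cubes, chosen to equal 1 on these cubes. Its derivatives are bounded independently of the path, and its support has volume at most $CN_T$.

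For integers $i\ge0$ it follows that $\|\omega u_l\|_{H^i}\le C_iN_T^{1/2}2^{l(i-\alpha)}$. By interpolation,

$$\|\omega u_l\|_{H^{\alpha+d/2}}\le CN_T^{1/2}2^{ld/2}.$$

Take $f=\omega\sum_{l\le l_0}u_l$, where $l_0$ is the least integer with $2^{-l_0\alpha}\le\epsilon$. Then $|f-\theta_0|\le C\epsilon$ along the path, and $\|f\|_{\mathbb H}^2\le CN_T\epsilon^{-d/\alpha}$. So $U_T\le C(T\epsilon^2+N_T\epsilon^{-d/\alpha})$.

By Lemma 3.4(a) and Jensen's inequality, $EQ_T\le ED_T$. For any initial law we conclude that

$$E\int h_T^2(\theta,\theta_0)\,\Pi(d\theta\,|\,X^T)\le\frac{2EU_T+3ED_T}T\le C\Big(\epsilon^2+\frac{EN_T}T\epsilon^{-d/\alpha}\Big).$$

Now use Lemma 3.1 and the identity $\varepsilon_T^{-d/\alpha}=G_T\varepsilon_T^2$. Taking $\epsilon=\varepsilon_T$ gives (i). Taking $\epsilon=\eta\varepsilon_T$ and letting $\eta\downarrow0$ after $T\to\infty$ gives (ii). $\square$

### 4.4 Proof of Theorem 2.3

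For (i), write $T=T_n$ and $s_n=T\varepsilon_T^2$, so that $s_n\to\infty$. On the line, $\sup_{t\le T}|X_t-x|\le N_T$. By Lemma 3.1 the path therefore stays in $[-M_n,M_n]$ with probability tending to one. On this event, (2.3) and Lemma 3.4(c) give

$$U_T+D_T\le C\big(T\varepsilon_T^2+M_n\varepsilon_T^{-1/\alpha}\big)\le Cs_n .$$

By Lemma 3.4(a), $Q_T\le D_T+s_n$ except with probability $e^{-s_n/2}$. Hence $\|\theta^*-\theta_0\|_T^2\le Cs_n$ with probability tending to one. By Lemma 3.4(b) and Chebyshev's inequality, the posterior probability that $\|\theta-\theta^*\|_T^2>D_T+s_n$ is at most $2D_T/s_n^2$. This tends to zero in probability, which proves (i).

For (ii), pass to a subsequence with $M_n=o(\sqrt{T_n})$. Apply Lemma 4.1 with $r=1$, $a=\kappa$ and any $\xi$. For large $n$, part (b) gives $J\ge c\sqrt{T_n}$ balls outside $[-M_n,M_n]$. By (d), with probability at least $1-\eta$,

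$$\frac1{T_n}\int_0^{T_n}\theta_\xi^2(X_t)\,1\{|X_t|>M_n\}\,dt\ge\frac{7J}{8T_n}\,c\kappa^2\sqrt{T_n}\ge c''>0 .$$

The left-hand side is a lower bound for $h_n^2(\theta,\theta_\xi)$ whenever $\theta$ vanishes off the window. Now repeat the iteration of Section 4.2 with this event in place of the one in (4.5), choosing $n_k$ so that $\delta_{n_k}^2<c''$. $\square$

### 4.5 Proof of Theorem 2.4

In the plane, the logarithm in Lemma 4.1 came from Lemma 3.3. We remove it by adding a divergence-free current on the plateau, which leaves the invariant measure unchanged. For related constructions of non-reversible planar chains that cover many sites, see Benjamini and Hermon (2020).

The next lemma supplies the function $v$ for Lemma 3.2. It is supported in a parabolic region downstream of a given ball.

**Lemma 4.2.** *Let $d=2$, $1\le\ell\le R/16$ and $z\in B_{R/8}$. There is a $v\in C_c^\infty(B_{R/2})$, vanishing to the left of the vertical line through $z$, such that $\|\nabla v\|_{L^2}\le C$, $\|v\|_{L^2}^2\le CR$ and*

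$$\Big|\phi_{B(z,\ell)}-\phi_{B_R}-\int\phi\,\partial_1v\Big|\le C\|\nabla\phi\|_{L^2(B_R)}$$

*for all $\phi\in C^1$. The constant $C$ does not depend on $\ell$, $R$ or $z$.*

*Proof.* Use coordinates $(t,s)$ centered at $z$. Let $\varphi$ be a smooth probability density supported in $[-1,1]$. Put $v=0$ for $t\le0$, and for $t\ge0$ put

$$\sigma(t)=\sqrt{\ell(\ell+t)},\qquad\beta(t)=\zeta\Big(\frac t\ell\Big)-\zeta\Big(\frac{16t}R-1\Big),\qquad v(t,s)=\frac{\beta(t)}{\sigma(t)}\,\varphi\Big(\frac s{\sigma(t)}\Big).$$

The support of $v$ lies in $[0,R/8]\times[-R/8,R/8]$. Since $\sigma\ge1$ and $0\le\sigma'\le1$, we have $\|v\|_{L^2}^2\le CR$ and

$$\|\nabla v\|_{L^2}^2\le C\int_0^\infty\big(\sigma^{-3}+\beta'^2\big)\,dt\le C .$$

Let $\Phi(t)=\int\phi(t,\sigma(t)s)\varphi(s)\,ds$. Integrating by parts twice gives

$$\int\phi\,\partial_1v=\int\beta'\Phi\,dt+\int\beta\sigma'\int s\,(\partial_2\phi)(t,\sigma(t)s)\,\varphi(s)\,ds\,dt .$$

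Since $\int_0^\infty\sigma'^2/\sigma\,dt=1/2$, the last term is bounded by $C\|\nabla\phi\|_{L^2(B_R)}$. The first term equals $\int\phi q_1-\int\phi q_2$, where the probability densities $q_1$ and $q_2$ come from the two terms of $\beta'$.

We have $q_1\le C\ell^{-2}1_{B(z,2\ell)}$. Applying Lemma 3.3 twice in $B(z,2\ell)$ gives $|\int\phi q_1-\phi_{B(z,\ell)}|\le C\|\nabla\phi\|_{L^2(B_R)}$.

The first marginal of $q_2$ has density at most $C/R$. Replace the conditional law of $s$ given $t$ by the uniform law on $[-R/8,R/8]$. For each $t$ this changes the conditional mean of $\phi$ by at most $(R\int_{-R/8}^{R/8}|\partial_2\phi|^2ds)^{1/2}$. So it changes $\int\phi q_2$ by at most $C\|\nabla\phi\|_{L^2(B_R)}$. The new density is at most $C/R^2$. By Lemma 3.3 with $r=R$, the integral of $\phi$ against it is within $C\|\nabla\phi\|_{L^2(B_R)}$ of $\phi_{B_R}$. $\square$

We now prove a version of Lemma 4.1 with $G=r=1$. Write $\nabla^\perp=(\partial_2,-\partial_1)$.

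*The drifts.* Admissible drifts now have the form $\nabla V+\nabla^\perp\Psi$, where $V(y)=-u(|y|)$ with $u$ as before. The function $\Psi$ has at most one summand for each plateau $\{A+1\le|y|\le R\}$ of $V$, and this summand is supported in the plateau. It has the form

$$\kappa y_2\,\zeta\Big(\frac{|y|}A-2\Big)\chi\Big(\frac{|y|}R\Big)+w_\xi(y),\qquad w_\xi(y)=\sum_j\xi_ja\psi(y-z_j), \tag{4.6}$$

where $a\le\kappa$, the balls $B(z_j,1)$ are disjoint, and the sum may be empty.

These drifts have $C^\alpha$-norm at most $C\kappa$, which is at most $K$ for small $\kappa$. Since $\mathrm{div}(e^{2V}\nabla^\perp\Psi)=0$, the measure $\mu$ with density $\pi=e^{2V}/Z_V$ satisfies $\mu(\mathscr Lf)=0$ for all $f\in C_c^\infty$. The martingale problem is well posed, so $\mu$ is invariant, by Theorem 4.9.17 of Ethier and Kurtz (1986). Thus admissible drifts belong to $\mathcal E_K$.

Choose $A_0,m,p,R,A$ and $\bar u$ as in Lemma 4.1, with $G=1$. Let the $z_j$ be the points of $2\mathbb Z^2\cap B_{R/8}$ with first coordinate at least $R/16$. Define $\theta_\xi$ by replacing $u$ with $\bar u$ and adding the summand (4.6) on the new plateau. Define $\bar\theta$ in the same way, omitting $w_\xi$. Then $V_\xi=\bar V$ and $g_j=a\nabla^\perp\psi(\cdot-z_j)$. The only step in the proof of Lemma 4.1 that needs a new argument is (4.3).

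*The variance bound.* Let $z_0=(3A,0)$. Let $v_j$ and $v_0$ be the functions of Lemma 4.2 for $B(z_j,1)$ and $B(z_0,A)$, and put $\tilde v=v_j-v_0$. On the support of $\tilde v$ the drift is $(\kappa,0)+\nabla^\perp w_\xi$, and $\pi$ has a constant value $\pi_0\asymp p$. For $v=\tilde v/(\kappa\pi_0)$, integration by parts gives

$$\mu(\phi\mathscr Lv)=\int\phi\,\partial_1\tilde v-\frac1{2\kappa}\int\nabla\phi\cdot\nabla\tilde v-\frac1\kappa\int w_\xi\,\nabla^\perp\phi\cdot\nabla\tilde v .$$

Since $|w_\xi|\le1$, Lemma 4.2 shows that this is within $C\|\nabla\phi\|_{L^2(B_R)}$ of $\phi_{B(z_j,1)}-\phi_{B(z_0,A)}$. By Lemma 3.3, $\mu(f_1\phi)$ is within the same distance of $\phi_{B(z_j,1)}$.

It remains to compare $\mu(f_2\phi)$ with $\phi_{B(z_0,A)}$. Two applications of the first inequality of Lemma 3.3 in $B_{4A}$ give

$$|\mu(f_2\phi)-\phi_{B(z_0,A)}|^2\le C\Big(\int_{B_{4A}}\frac{|\nabla\phi(y)|}{1+|y|}\,dy\Big)^2\le C\mu(|\nabla\phi|^2)\int_{B_{4A}}\frac{dy}{(1+|y|)^2\pi(y)} .$$

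The last integral is at most $C/p$, because $\pi\ge cp$ on $B_{4A}$ and $\pi\ge cpe^{\kappa A}$ on $B_{A/2}$. Altogether,

$$\big|\mu\big((F-\mathscr Lv)\phi\big)\big|^2\le\frac Cp\,\mu(|\nabla\phi|^2),\qquad\mu(|\nabla v|^2)\le\frac Cp,\qquad\mu(v^2)\le\frac{CR}p,$$

with $C$ independent of $\lambda,a,\xi,j$ and $T$. Since $p=\lambda/T$ and $R\le S$, Lemma 3.2 gives (4.3).

Hence Lemma 4.1 holds for the new drifts with $G=r=1$, and the argument of Section 4.2 applies with $\varepsilon_T$ replaced by 1. The limiting drift has the form $\nabla V^{(\infty)}+\nabla^\perp\Psi^{(\infty)}$, with $Z_{V^{(\infty)}}<\infty$ and $\mathrm{div}(e^{2V^{(\infty)}}\nabla^\perp\Psi^{(\infty)})=0$. It therefore belongs to $\mathcal E_K$. $\square$
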